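# ESTIMATING FIRST PASSAGE PROBABILITIES BEYOND THE END OF A SHORT PANEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A panel of $n$ individuals observed for $T\ge2$ periods is often used to estimate first passage probabilities over $\theta>T$ periods. We study how accurately this can be done when the distributions of the permanent and transitory error components are both unknown. The components are assumed to have a finite moment of some positive order, and the transitory errors to be i.i.d. with a density of bounded variation. If their characteristic function has no zeros and decays regularly, roughly as $\exp(-|s|^\gamma)$, a minimum distance estimator of the $\theta$-period distribution function converges at the rate $n^{-\kappa/2+o(1)}$, where $\kappa=(T/\theta)^{\max(\gamma-1,0)}$. The rate is nearly parametric for Laplace, logistic and Student errors and is $n^{-T/(2\theta)+o(1)}$ for normal errors. For $\gamma>1$, under a growth condition that normal and symmetric stable errors satisfy, the exponent cannot be improved even if the error distribution is known. Without the assumptions on zeros and decay, we give a necessary and sufficient condition for some fixed panel length to permit polynomial rates. With normal errors, uniformly consistent estimation at a growing horizon is possible exactly when $\log\theta=o(\log n)$.

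JEL Classification: C13, C14, C23, C53

## 1. Introduction

Error components models are often fitted to short panels in order to answer questions about longer stretches of time. A leading example is the probability that a low earner will remain one, which Lillard and Willis (1978) computed under normality. Horowitz and Markatou (1993, 1996) replaced normality with nonparametric deconvolution. They used two years of earnings data to estimate the probability of staying below a threshold for up to ten more years, and obtained values as much as twice those implied by normality. They gave no rate of convergence for these probabilities. The density estimators from which the probabilities are built converge logarithmically when the errors are normal, as is typical of deconvolution with very smooth errors (Carroll and Hall 1988; Fan 1991). It has therefore been unclear whether a short panel can give accurate information about mobility without a parametric model.

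This paper shows that it can, and finds the limits. Throughout, the error components have a finite moment of some positive order, and the transitory errors are i.i.d. with a density of bounded variation. The distribution of the permanent component is otherwise arbitrary. There are three main results.

First, suppose that the characteristic function of the transitory error has no zeros and decays regularly with index $\gamma$. Then the joint distribution of $\theta$ periods can be estimated from $T$ periods at the rate

$$n^{-\kappa/2+o(1)},\qquad \kappa=(T/\theta)^{\max(\gamma-1,\,0)}. \tag{1.1}$$

One estimator does this for all $\gamma$ and $\theta$, and symmetry is not needed. If $\gamma\le1$, the exponent is the parametric one. If $\gamma>1$ and a growth condition holds, no estimator has a better exponent, even one that is told the error distribution.

Second, we drop the assumptions on zeros and decay and characterize the error distributions that permit polynomial rates. Either some fixed panel length gives polynomial rates at every horizon with the error distribution unknown, or no fixed length gives a polynomial rate even one period ahead with the error distribution known. Both cases occur.

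Third, with normal errors, two periods suffice for uniformly consistent estimation at horizons $\theta=n^{o(1)}$. No panel of fixed length suffices at longer horizons.

The literature that followed Horowitz and Markatou has concentrated on the distributions of the components. Examples are Li and Vuong (1998), Hall and Yao (2003), Delaigle, Hall and Meister (2008), Bonhomme and Robin (2010), Comte and Kappus (2015), and Kurisu and Otsu (2022). Geweke and Keane (2000) and Hu, Moffitt and Sasaki (2019) estimate mobility in richer non-normal models. Liu (2023) proves consistency of density forecasts with conditionally normal errors. We know of no earlier optimal rate for first passage probabilities beyond the length of the panel.

The closest rate results are of two kinds. Butucea and Comte (2009) and Pensky (2017) treat a known linear functional of the latent distribution with known errors. They show that smooth functionals can be estimated quickly. Kim and Sen (2026) obtain polynomial rates with known normal errors when the latent distribution itself has a normal component. Here the latent distribution need not be smooth, and the functional depends nonlinearly on an unknown error distribution. Our estimator is of the minimum distance type that Neumann (2007) proved consistent for the components. The new ingredient is an inequality that bounds the distance between two models over $\theta$ periods by a power of their distance over $T$ periods, with no restriction on one of the two models.

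Section 2 gives the model and an example. Section 3 defines the estimator and states the results. Section 4 discusses their implications for earnings mobility, and Section 5 concludes. All proofs are in the appendix.

## 2. The Model and an Example

### a. The Model

The model is

$$Y_{jt}=\beta'X_{jt}+U_j+\varepsilon_{jt};\qquad j=1,\dots,n;\quad t=1,\dots,T, \tag{2.1}$$

where $T\ge2$ is fixed and $n\to\infty$. It continues to hold after period $T$, but later periods are not observed. Any intercept is absorbed in $U$. Let $G$ and $F$ be the distribution functions of $U$ and $\varepsilon$, and let $g$ and $h$ be their characteristic functions. Write $\nu_t=U+\varepsilon_t$. For vectors, $|\cdot|$ is the maximum norm.

Fix $a>0$ and $B<\infty$. The following assumptions are maintained throughout.

**A1.** Individuals are sampled independently from one population. Each $\varepsilon_t$ has distribution $F$ and is independent of $(U,X_1,\dots,X_t,\varepsilon_1,\dots,\varepsilon_{t-1})$. Also, $E|U|^a\le B$ and $E|\varepsilon|^a\le B$.

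**A2.** $F$ has a density $f$ whose total variation is at most $B$.

**A3.** $E|X_t|\le B$ for $t\le T$. There is an estimator $b_n$ with $n^{1/2}(b_n-\beta)=O_p(1)$ uniformly over the models considered.

"Uniformly in $G$" will mean uniformly over all $G$ with $E|U|^a\le B$. In lower bounds there are no regressors.

The objects of interest are

$$R_\theta(y)=\Pr(\nu_1\le y_1,\dots,\nu_\theta\le y_\theta)=\int\prod_{t=1}^\theta F(y_t-u)\,dG(u) \tag{2.2}$$

and

$$P_\theta(y)=\Pr(\nu_2\le y_2,\dots,\nu_\theta\le y_\theta\mid\nu_1=y_1)=\frac{\partial R_\theta(y)/\partial y_1}{f_\nu(y_1)}, \tag{2.3}$$

where $f_\nu$ is the density of $\nu_1$. Suppose that the regressors are independent of the error components and take the values $x_t$. With $y_t=y^*-\beta'x_t$, (2.2) is the probability that the first passage time above $y^*$ exceeds $\theta$. If $y_1$ is instead set to the initial residual, (2.3) is the conditional first passage probability in equation (3.11) of Horowitz and Markatou (1993).

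### b. An Example

A heuristic calculation shows what to expect. Let $\varepsilon$ be known to be $N(0,1)$. The individual mean is then sufficient for $G$, and its characteristic function is $g(S)e^{-S^2/2T}$. The data are informative about $g(S)$ only while $e^{-S^2/2T}$ exceeds $n^{-1/2}$, that is, for $S^2\le T\log n$. This is why the density of $U$ can be estimated only at a logarithmic rate.

The distribution of $\theta$ periods, however, depends on $g(S)$ only through $g(S)e^{-S^2/2\theta}$. At $S^2=T\log n$ the second factor equals $n^{-T/(2\theta)}$. The frequencies that cannot be estimated thus have a polynomially small effect.

This calculation uses knowledge of $F$ and the existence of a sufficient statistic, and neither is available in general. Nor does its conclusion extend by continuity. Section 3c exhibits densities arbitrarily close to the normal for which no polynomial rate is possible.

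## 3. Estimation of First Passage Probabilities

### a. Motivation

The characteristic function of $(\nu_1,\dots,\nu_k)$ is

$$\phi_k(s)=g(s_1+\dots+s_k)\prod_{t=1}^kh(s_t). \tag{3.1}$$

The data estimate $\phi_T$, and we need $\phi_\theta$. If $z\in\mathbb R^T$ and $s\in\mathbb R^\theta$ have the same sum, then

$$\phi_\theta(s)=\phi_T(z)\,\frac{\prod_{t\le\theta}h(s_t)}{\prod_{t\le T}h(z_t)} \tag{3.2}$$

whenever the denominator is nonzero. This eliminates $g$. The difficulty is that $h$ is seen only through products such as $\phi_2(x,-x)=|h(x)|^2$. It cannot be estimated with small relative error where $|h|<n^{-1/4}$.

The remedy lies in the choice of $z$. Order the coordinates so that $|s_1|\ge\dots\ge|s_\theta|$, and suppose that $s_{T+1}\ne0$. Define $c>|s_T|$ and $z$ by

$$\sum_{t\le T}(c-|s_t|)_+=\sum_{t>T}|s_t|,\qquad z_t=s_t+(c-|s_t|)_+\frac{\sum_{r>T}s_r}{\sum_{r>T}|s_r|}. \tag{3.3}$$

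Frequencies larger than $c$ are left unchanged, so their factors cancel from (3.2). The frequencies of the unobserved periods are spread over the others. Under the conditions below, either $h$ is well estimated at every frequency that remains in (3.2), or $\phi_\theta(s)$ is negligible in every model that fits the data.

It is therefore enough to find any model that fits. Let $\hat\phi_n$ be the empirical characteristic function of the $n$ residual vectors $(Y_{jt}-b_n'X_{jt})_{t\le T}$. For an arbitrary pair of distributions $(\tilde G,\tilde F)$, define $\tilde\phi_k$ and $\tilde R_\theta$ by (3.1) and (2.2), and set

$$D_n(\tilde G,\tilde F)=\sup_{|s|\le n}|\hat\phi_n(s)-\tilde\phi_T(s)|. \tag{3.4}$$

Choose a pair that minimizes $D_n$ to within $1/n$, and let $\hat R_\theta$ be the corresponding function (2.2). The search may be confined to distributions with finitely many rational atoms and rational weights, so a measurable choice exists.

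To estimate derivatives, convolve $\hat R_\theta$ in each coordinate with a kernel of bandwidth $\lambda_n=\exp[-(\log n)^{1/2}]$. The kernel's Fourier transform is smooth, even, compactly supported, and equal to 1 on $[-1,1]$. Call the result $R^*_\theta$. Define $\hat P_\theta(y)$ as $\partial R^*_\theta/\partial y_1$ at $y$ divided by its limit as $y_2,\dots,y_\theta\to\infty$.

### b. Rates of Convergence

The exponent is determined by the decay of $h$.

**A4.** $h$ has no zeros, and $-\log|h(s)|/\Psi(s)\to1$ as $s\to\infty$. Here $\Psi:[0,\infty)\to[0,\infty)$ is nondecreasing and, for some $\gamma\ge0$, satisfies $\Psi(\lambda s)/\Psi(s)\to\lambda^\gamma$ for every $\lambda>0$.

The Laplace distribution and the gamma distributions with shape at least 1 have $\gamma=0$. The Student, Cauchy, logistic and extreme value (Gumbel) distributions have $\gamma=1$. A stable distribution has $\gamma$ equal to its index. The normal distribution and its finite scale mixtures have $\gamma=2$.

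**Theorem 1:** *Let A1–A4 hold. Fix $F$, $\theta>T$ and $\eta>0$, and define $\kappa$ by (1.1). Each of the following holds with probability approaching 1, uniformly in $G$.*

*(a)* $\sup_y|\hat R_\theta(y)-R_\theta(y)|\le n^{-\kappa/2+\eta}$.

*(b) If $\gamma>0$, the same bound holds for any fixed partial derivative of $R^*_\theta-R_\theta$. It also holds for $\hat P_\theta-P_\theta$ on $\{y:f_\nu(y_1)\ge d\}$, for any fixed $d>0$.*

Probabilities conditional on an initial earnings bracket of positive probability are covered by part (a), including when $\gamma=0$. Using $b_n$ in place of $\beta$ in the thresholds adds only $O_p(n^{-1/2})$.

If $\gamma\le1$, the exponent is $1/2$. This cannot be improved even in a family of mixtures of two known distributions of $U$. If $\gamma>1$, $f$ extends to an entire function. Our lower bound requires that its growth off the real axis not be concentrated where $f$ is very small.

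**A5.** $f>0$ on the real line. With $D(\tau)=\sup_v|f(v+i\tau)|$,

$$\sup_v\frac{|f(v+i\tau)|}{f(v)}\le D(\tau)^{1+o(1)}\quad\text{as }\tau\to\infty .$$

The appendix verifies A5 for finite scale mixtures of normals, for symmetric stable distributions with $1<\gamma<2$, and for an example with any given $\gamma>1$.

**Theorem 2:** *Let A1, A2, A4 and A5 hold with $\gamma>1$. Fix $\theta>T$, $y\in\mathbb R^\theta$ and $\eta>0$. For any estimators $\check R_n$, which may depend on $F$,*

$$\liminf_{n\to\infty}\ \sup_G\ \Pr\left[\,|\check R_n-R_\theta(y)|>n^{-\kappa/2-\eta}\,\right]\ge1/2 .$$

*The same is true of $P_\theta(y)$. Both statements hold over a class of $G$ whose densities have uniformly bounded derivatives of each order and for which $f_\nu(y_1)$ is bounded away from 0.*

Under these conditions, ignorance of the error distribution has no effect on the optimal exponent. The lower bound applies at every choice of thresholds.

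Theorem 1 holds $F$ fixed. The next result does not use A4 and is uniform over a large class of error distributions.

**Theorem 3:** *Let A1–A3 hold, and fix $\theta>T$. With probability approaching 1, uniformly in $G$ and over all scale mixtures $F$ of centered normal distributions that satisfy A1 and A2,*

$$\sup_y|\hat R_\theta(y)-R_\theta(y)|\le n^{-T/(2\theta)}(\log n)^{\theta+2}.$$

By Theorem 2, $T/(2\theta)$ is the minimax exponent for this class whenever $B$ is large enough for the class to contain a normal distribution. In this sense the normal is the hardest scale mixture.

### c. When Are Polynomial Rates Possible?

We now assume only A1–A3. In particular, $h$ may vanish on intervals or decay irregularly. An estimator of $R_\theta$ will be said to have a *polynomial rate* if, for some $\xi>0$, its maximum error over $y$ is at most $n^{-\xi}$ with probability approaching 1 uniformly in $G$. Define

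$$M_k(S)=\sup\Big\{\prod_{t=1}^k|h(s_t)|:\ s_1+\dots+s_k=S\Big\}.$$

This is the largest weight with which $g(S)$ enters the characteristic function of $k$ periods. Consider the condition that, for some $C<\infty$ and $\alpha\in(0,1]$,

$$M_{k+1}(S)\le C\,M_k(S)^\alpha\quad\text{for all }S. \tag{3.5}$$

**Theorem 4:** *Let A1–A3 hold, and fix $F$.*

*(a) If (3.5) holds for some $k\ge1$ and $T\ge2k+1$, then $\hat R_\theta$ has a polynomial rate for every fixed $\theta>T$.*

*(b) If some estimator of $R_{T+1}$ from $T$ periods, possibly depending on $F$, has a polynomial rate, then (3.5) holds with $k=T+1$.*

Thus polynomial rates are possible with some fixed panel length if and only if (3.5) holds for some $k$.

If $|h|$ is nonincreasing on $[0,\infty)$, then $|h(S/k)|^k\le M_k(S)\le|h(S/k)|$. The criterion then reduces to $|h(s)|\le C|h(2s)|^\alpha$ for some $C$ and $\alpha>0$. Uniform errors, which violate A4, satisfy (3.5) with $k=2$ because $M_2(S)$ and $M_3(S)$ are both of order $(1+|S|)^{-1}$.

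The criterion can fail for very regular densities. Let $L_1\ge2$, $L_{j+1}=L_j^2$, and

$$f(x)\propto e^{-x^2/2}\Big[1+\sum_{j\ge1}e^{-L_j}\cos(L_jx)\Big].$$

This density is smooth and symmetric, and $h>0$, so it meets the conditions that Horowitz and Markatou (1993) place on the error distribution. It is arbitrarily close to the normal when $L_1$ is large. At $S=(k+1)L_j$, however,

$$M_{k+1}(S)\ge h(L_j)^{k+1}\ge C^{-1}e^{-(k+1)L_j},\qquad M_k(S)\le\sup_{|s|\ge S/k}h(s)\le Ce^{-L_j^2/2k^2}.$$

Hence (3.5) fails for every $k$.

### d. Long Horizons

The exponent $T/(2\theta)$ might suggest that consistency is lost once $\theta$ is of order $\log n$. In fact it persists much longer.

**Theorem 5:** *Let A1–A3 hold with $\varepsilon\sim N(0,\sigma^2)$.*

*(a) There is a constant $C$ such that, with probability approaching 1 uniformly in $G$,*

$$\sup_y|\hat R_\theta(y)-R_\theta(y)|\le C\left(\frac{\log\theta}{\log n}\right)^{1/2}+\theta n^{-1/9}\quad\text{for all }\theta\ge2 .$$

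*In particular, $\hat R_{\theta_n}$ is consistent uniformly in $y$ and $G$ if $\log\theta_n=o(\log n)$.*

*(b) If $\limsup\,(\log\theta_n)/\log n>0$, no estimator of $R_{\theta_n}$ is consistent uniformly in $y$ and $G$, even if $F$ is known.*

### e. Confidence Bands and Dynamics

The example in Section 3c shows that it would be unwise to base inference on an assumed rate. This can be avoided. Let $\mathcal C_n$ be the set of all pairs with $D_n(\tilde G,\tilde F)\le n^{-1/2}\log n$. Let $I_{n\theta}(y)$ be the smallest closed interval that contains $\tilde R_\theta(y)$ for every pair in $\mathcal C_n$. Kato, Sasaki and Ura (2021) use a related inversion to obtain bands for a latent density.

**Corollary 1:** *Under A1–A3, the probability that $R_\theta(y)\in I_{n\theta}(y)$ for all $\theta$ and $y$ approaches 1 uniformly in both $G$ and $F$. Under the assumptions of Theorem 1(a), 3, 4(a) or 5(a), the width of the band is, with probability approaching 1, at most twice the corresponding error bound.*

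The band is conservative, but its validity requires neither A4 nor identification of the components. Its width adapts to the true error distribution.

The upper bound also extends to the dynamic model

$$Y_{jt}=\beta Y_{j,t-1}+U_j+\varepsilon_{jt};\qquad t=1,\dots,T, \tag{3.6}$$

in which $Y_0$ is observed and may depend on $U$ in any way. Append $Y_0$ to the residual vector in (3.4), and let $\tilde G$ range over joint distributions of $(Y_0,U)$.

**Corollary 2:** *In (3.6), fix $\beta$ and let A1–A4 hold with $a=1$ and $X_t=Y_{t-1}$. Let $Y_0$ have a density bounded by $B$. Then the bound of Theorem 1(a) holds for the distribution function of $(Y_0,\dots,Y_\theta)$ implied by $b_n$ and the fitted pair.*

## 4. Implications for Estimation of Earnings Mobility

Horowitz and Markatou (1993) use $T=2$ and horizons from $\theta=3$ to $\theta=11$. Table 1 gives the exponent $\kappa/2$ for some of these designs and for a longer panel.

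**TABLE 1: OPTIMAL EXPONENTS FOR $R_\theta(y)$**

| Transitory error | $T=2,\ \theta=3$ | $T=2,\ \theta=5$ | $T=2,\ \theta=11$ | $T=5,\ \theta=11$ |
|---|---|---|---|---|
| Laplace, logistic, Student | 0.50 | 0.50 | 0.50 | 0.50 |
| Symmetric stable, index 1.5 | 0.41 | 0.32 | 0.21 | 0.34 |
| Normal, finite normal scale mixture | 0.33 | 0.20 | 0.09 | 0.23 |

Both of their Monte Carlo designs belong to the last row. Their earnings residuals have tails between the normal and the Cauchy. This does not determine the row, because the exponent depends on the smoothness of $f$ and not on its tails. With Student errors, two periods give a nearly parametric rate at any fixed horizon. With a finite normal scale mixture, the exponent is the fraction of the horizon that the panel covers, divided by 2. In that case doubling the length of the panel, while keeping it below $\theta$, has the same effect on the rate as squaring the number of individuals.

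## 5. Conclusions

Slow convergence of deconvolution estimators need not carry over to the first passage probabilities computed from the model. For regularly decaying characteristic functions without zeros, these probabilities can be estimated at the polynomial rate (1.1). The exponent is optimal if $\gamma\le1$ or A5 holds. For other errors satisfying A1 and A2, condition (3.5) decides whether some fixed panel length permits polynomial rates.

The results are asymptotic and determine rates only up to factors $n^{o(1)}$. We have not studied the computation of the estimator, whose criterion is not convex, or its behavior in small samples. It would also be useful to know when the exact rate $n^{-1/2}$ is attainable for $\gamma\le1$.

## APPENDIX: PROOFS OF THEOREMS

The constant $C$ may change from line to line. It may depend on $a$, $B$ and $T$, on $\theta$ except in Theorem 5, and on $F$ when $F$ is fixed. It never depends on $G$ or $(\tilde G,\tilde F)$. In upper bounds we may assume $a\le1$. A2 implies

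$$f\le B,\qquad |h(s)|\le B/|s|,\qquad \int|f(x+u)-f(x)|\,dx\le B|u| .$$

### A.1 Preliminary Lemmas

**Lemma 1:** *Under A1–A3, $D_n(G,F)=O_p[(n^{-1}\log n)^{1/2}]$ uniformly in $G$ and $F$.*

**Proof:** Let $\hat\phi(s,b)$ be the empirical characteristic function of the residuals computed with coefficient $b$, where $|s|\le n$ and $|b-\beta|\le1$. With probability at least $1-C/n$, all $|\nu_{jt}|$ and $|X_{jt}|$ are at most $n^{2/a}$. On this event $\hat\phi$ is Lipschitz in $(s,b)$ with constant $n^C$. Its expectation is Hölder continuous of order $a$ with constant $n^C$. Hoeffding's inequality on a grid of polynomially many points gives

$$\sup_{s,b}|\hat\phi(s,b)-E\hat\phi(s,b)|=O_p[(n^{-1}\log n)^{1/2}].$$

To compare $E\hat\phi(s,b)$ with $\phi_T(s)$, remove the terms $(\beta-b)'X_t$ from the residuals one at a time, starting at $t=T$. By A1, the factor $\prod_{r\ge t}h(s_r)$ can be taken out of the difference at step $t$. That difference is therefore at most

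$$|h(s_t)|\,|s_t|\,E|(\beta-b)'X_t|\le C|b-\beta| .$$

Now apply A3. Q.E.D.

Put $\delta=2n^{-1/2}\log n$ and $\ell=\log(1/\delta)$. By Lemma 1, with probability approaching 1 uniformly, $\mathcal C_n$ contains both the true pair and the estimated pair. On that event every member of $\mathcal C_n$ satisfies

$$|\tilde\phi_T(s)-\phi_T(s)|\le\delta\quad\text{for }|s|\le n. \tag{A.1}$$

The upper bounds are deterministic consequences of (A.1). Setting coordinates equal to 0 gives (A.1) for fewer than $T$ periods. Since $\phi_2(x,-x)=|h(x)|^2$,

$$\big||\tilde h(x)|^2-|h(x)|^2\big|\le\delta,\qquad|\tilde h(x)|\le|h(x)|+\delta^{1/2}\qquad(|x|\le n). \tag{A.2}$$

The next lemma is a version of Esseen's smoothing inequality.

**Lemma 2:** *Let $Z$ and $\tilde Z$ be random $d$-vectors. Suppose that each coordinate of $Z$ has density at most $B_1$ and absolute moment of order $a$ at most $B_2$. If the characteristic functions differ by at most $\Delta\in(0,1/2]$ on $|s|\le L$, where $L\ge2$, then the distribution functions differ by at most*

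$$C\{B_1/L+\Delta[\log(L/\Delta)]^d\},$$

*where $C$ depends only on $d$, $a$ and $B_2$.*

**Proof:** Let $\zeta$ be an independent vector whose coordinates are i.i.d. with a finite mean and a characteristic function supported on $[-1,1]$. Choose $r$ with $\Pr(|\zeta|\le r)=3/4$. Let $d_0$ be the maximum difference of the two distribution functions, and let $d_1$ be the same quantity after $\zeta/L$ is added to both vectors.

Take $y$ at which $d_0$ is nearly attained. Evaluate the smoothed difference at $y\pm(r/L)(1,\dots,1)$, using the plus sign if the distribution function of $\tilde Z$ is the larger at $y$. That function is monotone and the other is Lipschitz, so

$$d_1\ge\tfrac34(d_0-2drB_1/L)-\tfrac14d_0 .$$

Thus $d_0\le2d_1+CB_1/L$.

Let $N=\Delta^{-1/a}$. By Fourier inversion, the two smoothed probabilities of any box in $[-N,N]^d$ differ by at most

$$\Delta\Big[\int_{-L}^L\min(2N,2/|s|)\,ds\Big]^d\le C\Delta[\log(L/\Delta)]^d .$$

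For a coordinate $W$ of either smoothed vector, the truncation inequality gives

$$\Pr(|W|>N)\le2\sup_{|s|\le2/N}|1-Ee^{isW}|\le C(\Delta+N^{-a})=2C\Delta .$$

These two bounds control $d_1$. Q.E.D.

The next lemma is a quantitative form of the identification argument of Kotlarski (1967). Its last step follows the stability argument of Hyers (1941) for additive functions.

**Lemma 3:** *Let (A.1) hold, let $0<c\le n$, and suppose that $\omega=\delta/\min_{|x|\le c}|h(x)|^2\le1/10$. Then $\tilde h/h=e^\Lambda$ on $[-c,c]$, where $\Lambda$ is continuous, $\Lambda(0)=0$ and $|\mathrm{Re}\,\Lambda|\le\omega$. There is a real $\mu$ such that*

$$|\Lambda(x')-\Lambda(x)-i\mu(x'-x)|\le C(1+|x'-x|)\,\omega\qquad(|x|,|x'|\le c),$$

*where $C$ depends only on $a$ and $B$.*

**Proof:** By (A.2), $|\tilde h/h|^2$ is within $\omega$ of 1, which gives the first assertion. Let $A=\mathrm{Im}\,\Lambda$, an odd function. By A1 there is $r_0>0$, depending only on $a$ and $B$, with $|g|\ge1/2$ on $[-r_0,r_0]$. Put $r=\min(r_0,c)$.

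Let $|v|\le r$ and $|x|,|x+v|\le c$. Then

$$\frac{\tilde\phi_2(x+v,-x)}{\phi_2(x+v,-x)}=\frac{\tilde g(v)}{g(v)}\exp[\Lambda(x+v)+\overline{\Lambda(x)}]$$

is within $2\omega$ of 1, so its argument is within $\pi\omega$ of 0 modulo $2\pi$. Subtracting the case $x=0$ shows that $A(x+v)-A(x)-A(v)$ is within $2\pi\omega<\pi$ of a multiple of $2\pi$. This expression is continuous on a convex set and vanishes at the origin. Hence

$$|A(x+v)-A(x)-A(v)|\le2\pi\omega. \tag{A.3}$$

Let $\mu=A(r)/r$, $A_0(x)=A(x)-\mu x$ and $m=\max_{[0,r]}|A_0|$. The function $A_0$ satisfies (A.3), and $A_0(r)=0$. For $0\le v\le r/2$, taking $x=v$ gives $|A_0(v)|\le m/2+\pi\omega$. For $r/2<v\le r$, taking $x=r-v$ then gives $|A_0(v)|\le m/2+3\pi\omega$. Thus $m\le6\pi\omega$.

It follows that $A_0$ changes by at most $8\pi\omega$ over any step of length at most $r$. At most $2+|x'-x|/r_0$ such steps lead from $x$ to $x'$. Q.E.D.

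### A.2 The Extrapolation Inequality and Proofs of Theorems 1 and 3

**Lemma 4:** *Let (A.1) hold. Let $H:[0,\infty)\to(0,1]$ be nonincreasing. Suppose that for some $K\ge1$ and $p\ge1$, and for all $x\ge0$ and $\lambda\in[0,1]$,*

$$K^{-1}H(x)\le\max(|h(x)|,\delta^{1/2})\le KH(x),\qquad H(\lambda x)\le KH(x)^{\lambda^p}. \tag{A.4}$$

*Let $n/\theta\ge|s_1|\ge\dots\ge|s_\theta|$ with $s_{T+1}\ne0$. Define $c$ by (3.3), and put $\kappa=(T/\theta)^{p-1}$ and $J=\prod_{t\le T}H[\max(|s_t|,c)]$. Then*

$$J\le H(c)^2,\qquad\prod_{t\le\theta}H(|s_t|)\le K^\theta J^\kappa, \tag{A.5}$$

*and*

$$|\tilde\phi_\theta(s)-\phi_\theta(s)|\le CK^C(\delta^\kappa+\mathcal E). \tag{A.6}$$

*Here $C$ depends only on $a$, $B$ and $\theta$. The term $\mathcal E$ is 0 if $J\le10K^2\delta$, and otherwise*

$$\mathcal E=(1+|s_{T+1}|)\,\delta\,H(c)^{-2}\prod_{t\le\theta}|h(s_t)| .$$

**Proof:** Since $T\ge2$, we have $J\le H(c)^T\le H(c)^2$. Let $k<T$ be the number of coordinates with $|s_t|>c$, and let $\lambda_t=\min(|s_t|/c,1)$. By (3.3), $c\le\theta|s_T|\le n$ and $\sum_{t\le\theta}\lambda_t=T$. Jensen's inequality gives

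$$\sum_{t\le\theta}\lambda_t^p\ge\theta(T/\theta)^p=\kappa T .$$

Write $J=J_0H(c)^T$, where $J_0=\prod_{t\le k}[H(|s_t|)/H(c)]\le1$. By (A.4),

$$\prod_{t\le\theta}H(|s_t|)\le K^\theta J_0H(c)^{\sum\lambda_t^p}\le K^\theta J_0^\kappa H(c)^{\kappa T}=K^\theta J^\kappa. \tag{A.7}$$

This proves (A.5).

*Case 1: $J\le10K^2\delta$.* By (A.2) and (A.4), both $|h(s_t)|$ and $|\tilde h(s_t)|$ are at most $2KH(|s_t|)$. By (A.5), both $|\phi_\theta(s)|$ and $|\tilde\phi_\theta(s)|$ are then at most $CK^C\delta^\kappa$.

*Case 2: $J>10K^2\delta$.* Now $H(c)/K>(10\delta)^{1/2}$, so (A.4) gives $|h|\ge H(c)/K$ on $[-c,c]$. Lemma 3 applies with $\omega\le K^2\delta/H(c)^2<1/10$.

The vector $z$ in (3.3) has the same sum as $s$. It satisfies $z_t=s_t$ for $t\le k$. For $k<t\le T$, it satisfies $|z_t|\le c$ and $|z_t-s_t|\le\theta|s_{T+1}|$. Define

$$Q=\frac{\prod_{k<t\le\theta}h(s_t)}{\prod_{k<t\le T}h(z_t)},\qquad Z=\sum_{k<t\le T}[\Lambda(s_t)-\Lambda(z_t)]+\sum_{t>T}\Lambda(s_t).$$

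By (3.1), $\phi_\theta(s)=\phi_T(z)Q$ and $\tilde\phi_\theta(s)=\tilde\phi_T(z)Qe^Z$. Therefore

$$\tilde\phi_\theta(s)-\phi_\theta(s)=[\tilde\phi_T(z)-\phi_T(z)]Qe^Z+\phi_\theta(s)(e^Z-1). \tag{A.8}$$

We have $|\mathrm{Re}\,Z|\le2\theta\omega$, so $|e^Z|\le C$. By (A.4) and (A.5),

$$|Q|\le K^{2\theta}J^{-1}\prod_{t\le\theta}H(|s_t|)\le K^{3\theta}J^{\kappa-1}\le K^{3\theta}\delta^{\kappa-1}.$$

Hence the first term in (A.8) is at most $CK^C\delta^\kappa$. When Lemma 3 is applied to $Z$, the terms in $\mu$ cancel because $s$ and $z$ have the same sum. Thus $|e^Z-1|\le C(1+|s_{T+1}|)\omega$, and the second term is at most $CK^2\mathcal E$. Q.E.D.

The functions $\phi_\theta$ and $\tilde\phi_\theta$ are symmetric in their arguments, and (A.1) applies directly if $s_{T+1}=0$. It is therefore enough below to consider the vectors $s$ of Lemma 4.

**Proof of Theorem 1:** Fix a small $\eta_1>0$. Set

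$$p=\max(\gamma,1),\qquad K=\delta^{-\eta_1},\qquad w(x)=\min[\Psi(x)/\ell,\,1/2],\qquad H=\delta^{w}.$$

We verify (A.4) for large $n$. By A4, $\big|\log|h(x)|+\Psi(x)\big|\le\eta_1\Psi(x)/2+C$ for all $x\ge0$. This gives the first condition where $\Psi(x)\le\ell$. Where $\Psi(x)>\ell$, both $H(x)$ and $\max(|h(x)|,\delta^{1/2})$ equal $\delta^{1/2}$.

The second condition says that $w(\lambda x)\ge\lambda^pw(x)-\eta_1$. This is trivial if $\lambda\le\eta_1$ or $w(x)\le\eta_1$. Otherwise $\Psi(x)>\eta_1\ell$, so $x$ is large. Convergence in A4 is uniform on $[\eta_1,1]$ by monotonicity, so $\Psi(\lambda x)\ge(\lambda^\gamma-\eta_1)\Psi(x)$. Hence $w(\lambda x)\ge\lambda^\gamma w(x)-\eta_1$, which suffices.

It remains to bound $\mathcal E$ when it is not 0. In that case $H(c)^2\ge J>\delta$.

If $\gamma>0$, then $\Psi(c)<\ell/2$ implies $|s_{T+1}|\le c\le\ell^{2/\gamma}\le K$ for large $n$. By (A.4) and (A.5), $\mathcal E\le CK^C\delta J^{\kappa-1}\le CK^C\delta^\kappa$.

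If $\gamma=0$, the preceding argument with $\lambda=1/\theta$ gives $H(c/\theta)\le KH(c)$. Since $|s_1|\ge|s_2|\ge c/\theta$, it follows that $|h(s_1)h(s_2)|\le K^4H(c)^2$. By A2, $(1+|s_{T+1}|)|h(s_{T+1})|\le1+B$. Hence $\mathcal E\le CK^4\delta$.

In both cases, for $\eta_1$ small enough and $n$ large,

$$\sup_{|s|\le n/\theta}|\tilde\phi_\theta(s)-\phi_\theta(s)|\le\delta^{\kappa-\eta}. \tag{A.9}$$

We may assume $\eta<\kappa$. Lemma 2 with $L=n/\theta$ now proves (a).

For (b), a derivative of order $m$ of the smoothed difference $\hat R_\theta-R_\theta$ is at most $C\lambda_n^{-m}\sup|\hat R_\theta-R_\theta|$, and $\lambda_n^{-m}=n^{o(1)}$. Smoothing $R_\theta$ amounts to smoothing each factor $F$ in (2.2). The derivatives of $F$ are bounded, and smoothing changes the one of order $j\ge0$ by at most

$$C\int_{|s|>1/\lambda_n}|s|^{j-1}|h(s)|\,ds=o(1/n),$$

because $|h(s)|\le\exp(-|s|^{\gamma/2})$ for large $|s|$. Apply (a) with $\eta/2$. The assertion about $\hat P_\theta$ follows from (2.3). Q.E.D.

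**Proof of Theorem 3:** Write $h(x)=E\exp(-Vx^2/2)$, where $V$ is the mixing variance. By Jensen's inequality, $h(\lambda x)\le h(x)^{\lambda^2}$ for $\lambda\in[0,1]$. So (A.4) holds with $K=1$, $p=2$ and $H=\max(h,\delta^{1/2})$.

Suppose that $\mathcal E\ne0$, so that $H(c)=h(c)>3\delta^{1/2}$. Let $\pi_0=\Pr(V\le\ell/s_{T+1}^2)$. By A2, $EV^{-1/2}=(2\pi)^{1/2}f(0)\le C$. Markov's inequality then gives $(1+|s_{T+1}|)\pi_0\le C\ell^{1/2}$.

For $k<t\le T+1$, the values $V>\ell/s_{T+1}^2$ contribute at most $\delta^{1/2}\le h(s_t)/2$ to $h(s_t)$. Hölder's inequality applied to the remaining values gives

$$h(s_t)\le2\pi_0^{1-\lambda_t^2}h(c)^{\lambda_t^2}.$$

The exponents of $\pi_0$ sum to $\sum_{t\le T+1}(1-\lambda_t^2)\ge1$, because $\sum_t\lambda_t=T$. Using these bounds in the calculation (A.7) yields $\prod_th(s_t)\le C\pi_0J^\kappa$. Hence $\mathcal E\le C\ell^{1/2}\delta^\kappa$, where $\kappa=T/\theta$. No constant depends on $F$. Now apply (A.6) and Lemma 2. Q.E.D.

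### A.3 Proof of Theorem 2

The proof uses Le Cam's method of two hypotheses. The main task is to show that the effect of a suitable perturbation of $G$ does not cancel at the given $y$. The perturbations are built from the density

$$q(u)\propto\left[\frac{\cosh1-\cos\rho u}{1+\rho^2u^2}\right]^m, \tag{A.10}$$

where $m>a+1$ is an integer. Choose $\rho\ge1$ so large that $2\int|u|^aq(u)\,du\le B$. The function $q$ is entire of exponential type $m\rho$, so its Fourier transform vanishes outside $[-m\rho,m\rho]$. Directly from (A.10),

$$|q(u+i\tau)|\le Ce^{C|\tau|}q(u),\qquad|q(z)|\ge C^{-1}(1+|z|)^{-2m}\quad\text{if }|\mathrm{Im}\,z|\ge2. \tag{A.11}$$

*Step 1: Growth of $f$.* For $x\to\infty$, put $A=\Psi(x)$ and $\tau=\gamma A/x$. Then $\tau\to\infty$, and both $\tau$ and $x$ are $o(A)$. For fixed $j\ge1$ and any $\tau'\sim\tau$,

$$\int_0^\infty\exp\{j[s\tau'-(1+o(1))\Psi(s)]\}\,ds=\exp\{j(\gamma-1)A+o(A)\}. \tag{A.12}$$

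The $o(1)$ in the integrand refers to $s\to\infty$. Moreover, for each $\eta_1>0$ there is $\eta_2>0$ such that the region $|s/x-1|>\eta_1$ contributes at most $\exp\{j(\gamma-1-\eta_2)A\}$.

To see this, substitute $s=\lambda x$. The exponent is $jA[\gamma\lambda-\lambda^\gamma+o(1)]$ uniformly for bounded $\lambda$, and $\gamma\lambda-\lambda^\gamma$ has its unique maximum at $\lambda=1$. Large $\lambda$ are handled by Potter's bound, $\Psi(\lambda x)\ge\frac12\lambda^{(1+\gamma)/2}\Psi(x)$ for $\lambda\ge1$ and large $x$ (Bingham, Goldie and Teugels 1987, Theorem 1.5.6).

By Fourier inversion and (A.12), $f$ and $F$ are entire. On any strip $|\mathrm{Im}\,z|\le\tau+C$, both are bounded by $\exp\{(\gamma-1)A+o(A)\}$. In the other direction, a shift of contour and A5 give

$$e^{\tau x}|h(x)|=\Big|\int f(v+i\tau)e^{ixv}\,dv\Big|\le D(\tau)^{1+o(1)}.$$

Hence $\log D(\tau)=(\gamma-1)A+o(A)$.

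*Step 2: Upper bounds on Fourier transforms.* Let $\Gamma(u)$ be $q(u)$ times a product of $j$ factors, each of the form $f(y_t-u)$ or $F(y_t-u)$. Write $\hat\Gamma(S)=\int\Gamma(u)e^{iSu}\,du$. Take $x=S/j$ in Step 1, and move the contour to $\mathrm{Im}\,u=\tau$. Since $S\tau=j\gamma A$, (A.11) gives

$$|\hat\Gamma(S)|\le\exp\{-(1+o(1))\,j\Psi(S/j)\}\quad\text{as }S\to\infty. \tag{A.13}$$

If every factor is a density, A5 gives the relative bound

$$|\hat\Gamma(S)|\le\hat\Gamma(0)\exp\{-(1+o(1))\,j\Psi(S/j)\}, \tag{A.14}$$

uniformly in $y_1,\dots,y_j$.

*Step 3: The bound (A.13) is attained.* Now let $\Gamma(u)=q(u)\prod_{t\le\theta}F(y_t-u)$ for the given $y$. When the target is $P_\theta(y)$, replace the first factor $F$ by $f$. We claim that for each large $x$ there is $S=\theta x[1+o(1)]$ with

$$|\hat\Gamma(S)|\ge\exp\{-(1+o(1))\,\theta\Psi(S/\theta)\}. \tag{A.15}$$

Choose $z_0=v+i\tau$ with $|f(z_0)|\ge D(\tau)/2$. By A5, $f(v)\ge e^{-o(A)}$. Since $f$ is Lipschitz and has a finite moment of order $a$, $f(v)^2\le C(1+|v|)^{-a}$. Therefore $\log(1+|v|)=o(A)$. By (A.11), $|q(-z)|\ge e^{-o(A)}$ whenever $|z-z_0|\le1$.

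Since $F'=f$, Cauchy's estimate gives $z_1$ with $|z_1-z_0|\le1$ and $|F(z_1)|\ge D(\tau)/2$. Let $M=(\gamma-1)A+o(A)$ be an upper bound for $\log|F|$ and $\log|f|$ on the strip $|\mathrm{Im}\,z|\le\tau+|y|+3$. The function $M-\log|F|$ is nonnegative and superharmonic there. Its average over the disk of radius $|y|+2$ about $z_1$ is at most its value at $z_1$, which is $o(A)$. That disk contains the unit disk about $z_0+y_t$. Thus, for each $t$,

$$\iint_{|z-z_0|\le1}\big[M-\log|F(y_t+z)|\big]=o(A).$$

The same argument applies to $f$, with $z_0$ in place of $z_1$. Summing over $t$ shows that some $z$ with $|z-z_0|\le1$ satisfies

$$\exp\{\theta(\gamma-1)A-o(A)\}\le|\Gamma(-z)|\le\int_0^\infty e^{S(\tau+1)}|\hat\Gamma(S)|\,dS .$$

The second inequality is Fourier inversion. By (A.13) and the statement following (A.12), the region $|S/(\theta x)-1|>\eta_1$ is negligible relative to the left-hand side. The remaining interval has length $e^{o(A)}$. It therefore contains a point at which

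$$|\hat\Gamma(S)|\ge\exp\{-\theta A[1+\gamma\eta_1+o(1)]\}.$$

Letting $\eta_1\to0$ slowly proves (A.15).

*Step 4: The two hypotheses.* Choose $x=x_n$ so that $T\Psi(\theta x/T)\sim(1/2+\eta)\log n$, and take $S$ from Step 3. Let $G_\pm$ have the densities

$$q(u)[1\pm e^{-S}\cos(Su+\psi)],$$

where $e^{i\psi}\hat\Gamma(S)=|\hat\Gamma(S)|$. For $S>m\rho$ these are probability densities. They satisfy the moment bound, and their derivatives of each order are bounded uniformly in $n$.

By (A.14) with $j=T$, the density of one individual's data under $G_\pm$, divided by the density under $q$, is uniformly within $n^{-1/2-\eta+o(1)}$ of 1. The squared Hellinger distance between the two hypotheses is therefore $o(1/n)$ per individual. The total variation distance between the two sample distributions tends to 0.

By regular variation, $\theta\Psi(S/\theta)\sim\kappa T\Psi(S/T)$. Also $S=o(\log n)$. Hence the two values of $R_\theta(y)$ differ by

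$$2e^{-S}|\hat\Gamma(S)|\ge n^{-\kappa(1/2+\eta)-o(1)}.$$

Since $\kappa<1$, this exceeds $2n^{-\kappa/2-\eta}$ for large $n$. No estimate can be within $n^{-\kappa/2-\eta}$ of both values, so the two error probabilities sum to at least $1-o(1)$.

For $P_\theta(y)$, the numerators in (2.3) are separated by the same lower bound. By (A.14) with $j=1$, both denominators are within $n^{-1/2-\eta+o(1)}$ of the positive constant $\int f(y_1-u)q(u)\,du$. This is negligible relative to the separation. Q.E.D.

**Verification of A5:** For a finite normal scale mixture with smallest variance $\sigma^2$, we have $|f(v+i\tau)|\le f(v)e^{\tau^2/2\sigma^2}$ and $f(i\tau)\ge C^{-1}e^{\tau^2/2\sigma^2}$. So A5 holds.

Next, suppose that $h>0$ satisfies A4 with $\gamma>1$ and is smooth away from 0, with $|h^{(j)}(s)|\le h(s)^{1-o(1)}$ as $|s|\to\infty$ for $j\le3$. Suppose also that $f(v)$ is of exact order $(1+|v|)^{-d}$, where $1<d\le3$. In

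$$f(v+i\tau)=(2\pi)^{-1}\int e^{-isv}e^{s\tau}h(s)\,ds,$$

split the integrand with a smooth cutoff that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The inner part is the convolution of $f$ with a function bounded by $Ce^{3\tau}(1+|v|)^{-3}$. It is therefore at most $Ce^{3\tau}f(v)$. Three integrations by parts and (A.12) bound the outer part by $(1+|v|)^{-3}f(i\tau)^{1+o(1)}$. Since $D(\tau)=f(i\tau)$ and $\tau=o[\log D(\tau)]$, A5 follows.

Symmetric stable distributions with $1<\gamma<2$ meet these conditions with $d=1+\gamma$. For any $\gamma>1$, take $h(s)\propto e^{-|s|}(w*w)(s)$ with $w(s)=\exp[-(1+s^2)^{\gamma/2}]$. Then $f$ is the convolution of a Cauchy density with a rapidly decreasing density. The conditions hold with $d=2$ and $\Psi(s)=2(s/2)^\gamma$, and moments of order $a<1$ are finite.

### A.4 Proof of Theorem 4

**Part (a).** We show by induction on $\theta\ge T$ that, for large $n$, (A.1) implies

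$$|\tilde\phi_\theta(s)-\phi_\theta(s)|\le\Delta\equiv n^{-\xi}\quad(|s|\le n)$$

for some $\xi=\xi_\theta\in(0,1/2)$. Lemma 2 then gives the result. The case $\theta=T$ is (A.1).

Assume the bound for $\theta$, and let $s\in[-n,n]^{\theta+1}$. If $\prod_{t\le k+1}|h(s_t)|\le\Delta^{\alpha/3}$, then (A.2) shows that both $|\phi_{\theta+1}(s)|$ and $|\tilde\phi_{\theta+1}(s)|$ are at most $\Delta^{\alpha/3}+C\delta^{1/2}$.

Otherwise, (3.5) supplies $z\in\mathbb R^k$ with sum $s_1+\dots+s_{k+1}$ and $\prod_t|h(z_t)|\ge\Delta^{1/3}/C$. By A2, $|z|\le C\Delta^{-1/3}\le n$. By (3.1), every pair of distributions satisfies

$$\phi_{\theta+1}(s)\,\phi_{2k}(z,-z)=\phi_\theta(z,s_{k+2},\dots,s_{\theta+1})\,\phi_{2k+1}(s_1,\dots,s_{k+1},-z).$$

Each factor other than $\phi_{\theta+1}$ involves at most $\theta$ periods. Subtracting the identities for the two pairs gives

$$|\tilde\phi_{\theta+1}(s)-\phi_{\theta+1}(s)|\prod_t|h(z_t)|^2\le3\Delta .$$

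The difference is thus at most $C\Delta^{1/3}$, which completes the induction.

**Part (b).** For two distributions $G_\pm$ satisfying the moment bound, let $d_T$ be the total variation distance between the implied $T$-period distributions. Let $d_R$ be the maximum difference between the implied functions $R_{T+1}$. A polynomial rate $n^{-\xi}$ implies

$$d_R\le Cd_T^{\,\xi}. \tag{A.16}$$

Indeed, if $d_T$ is small, take $n=\lfloor1/(4d_T)\rfloor$, or let $n\to\infty$ if $d_T=0$. The two sample distributions are within $1/4$ in total variation, and the estimator has error at most $n^{-\xi}$ with probability above $3/4$ under each. This forces $d_R\le2n^{-\xi}$.

Choose $r>0$ with $|h|\ge1/2$ on $[-2r,2r]$, and write $M_k^*(S)=\sup_{|x|\le r}M_k(S+x)$. We first prove that, for some $\alpha_1\in(0,1]$,

$$M_{T+1}\le C(M_T^*)^{\alpha_1}. \tag{A.17}$$

We may assume that $|S|>r$ and that $M\equiv M_{T+1}(S)>0$. Take $q$ as in (A.10), but with $\rho=r/m$. Let $G_\pm$ put mass $1-\pi_0$ at 0 and have density $\pi_0q(u)(1\pm\cos Su)$ elsewhere. Here $\pi_0>0$ is a constant small enough for the moment bound. The difference between the $j$-period distributions has Fourier transform

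$$\pi_0\Big[\hat q\Big(\sum_ts_t-S\Big)+\hat q\Big(\sum_ts_t+S\Big)\Big]\prod_{t\le j}h(s_t), \tag{A.18}$$

where $\hat q$ vanishes outside $[-r,r]$.

For $j=T$, the square of the modulus of (A.18) is at most $4M_T^*(S)^{1/2}\prod_t|h(s_t)|^{3/2}$, which is integrable by A2. Use Plancherel's identity and the Cauchy–Schwarz inequality on $[-N,N]^T$, and Markov's inequality outside it. This gives

$$d_T\le CN^{T/2}M_T^*(S)^{1/4}+CN^{-a}\quad\text{for every }N>0 .$$

Optimizing over $N$ bounds $d_T$ by a constant times a positive power of $M_T^*(S)$.

For $j=T+1$, choose $s$ with sum $S$ and $\prod_t|h(s_t)|\ge M/2$. Then $|s|\le2B/M$, and (A.18) has modulus at least $\pi_0M/2$. Multiply $e^{is'y}$ in each coordinate by a smooth cutoff that equals 1 on $[-N,N]$ and vanishes outside $[-2N,2N]$. With $N=(C/M)^{1/a}$, this changes the integral defining (A.18) by at most $\pi_0M/4$. Integrating by parts once in each coordinate gives

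$$\pi_0M/4\le C(N/M)^{T+1}d_R .$$

Thus $d_R\ge M^C/C$. Together with (A.16) and the bound on $d_T$, this proves (A.17).

Finally, $M_{j+1}(S)=\sup_s|h(s)|M_j(S-s)$ and $|h|\le|h|^{\alpha_1}$. Two applications of (A.17) give

$$M_{T+2}(S)\le CM_{T+1}^*(S)^{\alpha_1}\le C\Big[\sup_{|x|\le2r}M_T(S+x)\Big]^{\alpha_1^2}\le C[2M_{T+1}(S)]^{\alpha_1^2}.$$

This is (3.5) with $k=T+1$. Q.E.D.

### A.5 Proof of Theorem 5

**Part (a).** Let (A.1) hold. Define $c$ by $h(c)=\delta^{1/4}$, so that $c$ is of exact order $(\log n)^{1/2}$. Apply Lemma 3 with $\omega=\delta^{1/2}$. Shifting $\tilde F$ by $-\mu$ and $\tilde G$ by $\mu$ changes neither $\tilde\phi_T$ nor $\tilde R_\theta$, so we may take $\mu=0$.

For large $n$, $|\tilde h/h-1|\le\delta^{1/3}$ on $[-c,c]$. The identity

$$\tilde g-g=(\tilde\phi_1-\phi_1)/h+\tilde g\,(1-\tilde h/h)$$

then gives $|\tilde g-g|\le2\delta^{1/3}$ on $[-c,c]$. Using (A.2) for $|s|>c$, we also have $|\tilde h-h|\le3\delta^{1/4}$ on $[-n,n]$. By Lemma 2, $\sup|\tilde F-F|\le n^{-1/9}$. Replacing $\tilde F$ by $F$ in $\tilde R_\theta$ therefore changes it by at most $\theta n^{-1/9}$.

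It remains to compare $\Pr(U+Z\le0)$ under $G$ and $\tilde G$, where $Z=\max_{t\le\theta}(\varepsilon_t-y_t)$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,Z\le\sigma^2$. Nazarov's inequality states that the density of $Z$ is at most $[(2\log\theta)^{1/2}+2]/\sigma$ for every $y$ (Chernozhukov, Chetverikov and Kato 2017). Apply Lemma 2 to $U+Z-EZ$ with $d=1$, $L=c$ and $\Delta=2\delta^{1/3}$. The resulting bound is $C(\log\theta/\log n)^{1/2}$.

**Part (b).** Pass to a subsequence on which $\log\theta_n\ge d\log n$ for some $d>0$. Define $y^*$ by $F(y^*)=1-1/\theta_n$, and put $L=(2\log\theta_n)^{1/2}/\sigma$. The normal tail formula gives

$$F(y^*-v/L)^{\theta_n}\to\exp(-e^v)\quad\text{for every }v .$$

Let $q$ be as in Section A.3, and let $\Gamma(v)=q(v)\exp(-e^v)$. By (A.11), $|\Gamma(v+i\pi)|$ grows doubly exponentially as $v\to\infty$. So $\Gamma$ is not of exponential type, and $\hat\Gamma(S)\ne0$ for arbitrarily large $S$. Fix such an $S>m\rho$, and choose $\psi$ with $e^{i\psi}\hat\Gamma(S)>0$.

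Let $G_\pm$ be the distribution of $V/L$, where $V$ has density $q(v)[1\pm\cos(Sv+\psi)]$. These satisfy the moment bound for large $n$. By dominated convergence, the difference between their values of $R_{\theta_n}(y^*,\dots,y^*)$ tends to $2|\hat\Gamma(S)|>0$.

The Fourier transform of $dG_+-dG_-$ vanishes for $|s|<N\equiv(S-m\rho)L$. The individual mean is sufficient and is distributed as $U$ plus an independent normal variable with variance $\sigma^2/T$. By cutting off its Fourier transform smoothly, we can write this normal density as a function with spectrum in $(-N,N)$ plus a remainder of $L^1$ norm at most $Ce^{-N^2/C}$. Convolution with $dG_+-dG_-$ annihilates the first part. The two sample distributions are therefore within $Cne^{-N^2/C}$ in total variation. This tends to 0 if $S$ was chosen large enough. No estimator can then be consistent under both sequences. Q.E.D.

### A.6 Proofs of the Corollaries

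**Proof of Corollary 1:** Coverage holds whenever $(G,F)\in\mathcal C_n$, and Lemma 1 shows that this has probability approaching 1 uniformly. Each of the upper bounds was proved for every pair satisfying (A.1), and hence for every member of $\mathcal C_n$. Q.E.D.

**Proof of Corollary 2:** The characteristic function of $(Y_0,\nu_1,\dots,\nu_k)$ is $g(s_0,\sum_{t\ge1}s_t)\prod_{t\ge1}h(s_t)$, where $g$ now belongs to $(Y_0,U)$. The proof of Lemma 1 is unchanged. Equation (A.2) and Lemma 3 use only $s_0=0$. The proof of Lemma 4 holds for each $|s_0|\le n$, because $g$ has the same arguments in $\phi_\theta(s_0,s)$ and $\phi_T(s_0,z)$. Thus (A.9) holds with the additional coordinate.

Apply the recursion (3.6) with coefficient $b_n$ to both the fitted and the true distributions of $(Y_0,\nu_1,\dots,\nu_\theta)$. When $|b_n-\beta|\le1$, this is a linear map with bounded coefficients. The characteristic functions of the images therefore differ by at most $\delta^{\kappa-\eta}$ on $|s|\le n/C$. Each coordinate of the true image has a bounded density and a bounded first absolute moment, so Lemma 2 applies.

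Finally, replace $b_n$ by $\beta$ in the true image. By A2 and a period-by-period coupling, this changes its distribution by at most $B|b_n-\beta|\sum_{t<\theta}E|Y_t|=O_p(n^{-1/2})$ in total variation. Q.E.D.
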